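# The Slater condition is generic for integer data: the sharp rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

Almost all feasible linear conic programs satisfy Slater's condition. Instances with rational data form a null set, so this fact gives no information about them. We fix the dimension $m$ of the cone and the number $n$ of variables, and draw the data uniformly from $\{-N,\dots,N\}$. For every proper cone, the primal problem is feasible without a Slater point with probability at most $C\log N/N^{n+1}$. For the dual problem the bound is $C\log N/N^{n}$. The constant depends only on $m$ and $n$, and for $2\le n\le m-1$ linear programming attains both orders. The proof counts the rational subspaces of bounded height that are tangent to a convex cone. In contrast, for $2\le n\le m-2$ the failure probabilities of uniqueness, nondegeneracy and strict complementarity do not tend to zero uniformly in the cone.

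**Keywords:** Conic programs; Slater's condition; generic properties; integer data; geometry of numbers

**Mathematics Subject Classification 2020:** 90C25, 90C31, 11H06, 11P21

## 1 Introduction

Let $\mathcal K\subseteq\mathbb R^m$ be a proper cone, that is, a closed convex cone which is pointed and has interior points, and let $\mathcal K^*$ be its dual cone. Given $c\in\mathbb R^n$, $B\in\mathbb R^m$ and a matrix $A$ with columns $A_1,\dots,A_n\in\mathbb R^m$, we study the problem
$$\max\ c^Tx\quad\text{s.t.}\quad X:=B-Ax\in\mathcal K \tag{$P_0$}$$
together with its dual
$$\min\ \langle B,Y\rangle\quad\text{s.t.}\quad A^TY=c,\quad Y\in\mathcal K^*. \tag{$D_0$}$$
We write $\mathcal L$ for the range of $A$. Cones of symmetric matrices are covered by taking the upper triangular entries as coordinates. A *Slater point* is a feasible $X\in\operatorname{int}\mathcal K$, respectively a feasible $Y\in\operatorname{int}\mathcal K^*$.

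Dür, Jargalsaikhan and Still [6] proved that for almost all data each problem is infeasible or has a Slater point. This complemented the results of Alizadeh, Haeberly and Overton [1] and of Pataki and Tunçel [11] on generic uniqueness, nondegeneracy and strict complementarity.

The data given to a solver are rational, and the exceptional null set in these theorems could contain every rational instance. We will see that for uniqueness and nondegeneracy this really happens for some cones. We therefore ask: *how many instances with integer entries of absolute value at most $N$ can be feasible without having a Slater point?*

Our main result (Theorems 3.5 and 3.6) is that, for $1\le n\le m-1$ and uniformly random integer data,
$$\sup_{\mathcal K}\ \operatorname{Prob}\big[(P_0)\text{ is feasible and has no Slater point}\big]\ \asymp\ \frac{\log N}{N^{n+1}}, \tag{1.1}$$
with constants depending only on $m$ and $n$. The supremum runs over all proper cones in $\mathbb R^m$, so the cone may be adapted to $N$. Up to a constant factor it is attained by the nonnegative orthant. For $(D_0)$ with $2\le n\le m$, the same holds with $N^n$ in place of $N^{n+1}$. The probability of lying within distance $\delta N$ of such an instance exceeds these bounds by at most $O(\delta)$.

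For continuous data, estimates of order $\delta$ are known. Amelunxen and Bürgisser [2] obtained one for the Grassmann condition number of Gaussian data over any proper cone. Castro, Montaña, Pardo and San Martín [5] transferred volume estimates for condition numbers in linear algebra to rational data. A direct comparison of lattice points with volume, however, leaves an error of order $1/N$. The method of [6], which fixes $A$ and varies $B$, cannot do better uniformly in $A$: take the orthant and a matrix $A$ with a zero row. For the orthant, Tikhomirov [13] treats a different regime, in which the dimensions grow.

The closest arithmetic results are Katznelson's count of singular integer matrices [9], which supplies our lower bound, and Schmidt's count of all rational subspaces of bounded height [12]. Rational *points* near manifolds were counted by Huang [8] and by Beresnevich and Yang [3], under smoothness and curvature or nondegeneracy assumptions. We have to count tangent *subspaces* of every dimension, and we assume only convexity.

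Three ingredients of the proof come from earlier work. Rescaling the lattice near each point of a manifold is used in [3]. The passage from two sublattices of small covolume to their sum and intersection is used by Eskin, Margulis and Mozes [7]. The parametrization of complementary pairs by $X-Y$ is due to Minty [10]. The additional idea is a stopping rule. We follow a tangent subspace through a sequence of rescalings, and count it at the first scale where it meets a short sublattice of complementary dimension.

Throughout, $f\ll g$ means $f\le Cg$, where $C$ depends only on the dimensions and on a parameter $\kappa$ if one is present. It never depends on a cone or a lattice. We write $f\asymp g$ if $f\ll g\ll f$.

## 2 Auxiliary results

### 2.1 Short sublattices

Let $\Gamma$ be a lattice of full rank in a Euclidean space of dimension $m$. A subspace $U$ is *rational* if it is spanned by $U\cap\Gamma$. Its *height* $H(U)$ is the covolume of $U\cap\Gamma$ in $U$, with $H(\{0\})=1$. We denote by $\Gamma/U$ the orthogonal projection of $\Gamma$ onto $U^\perp$. For rational $V\supseteq U$, the projection $V/U$ has height $H(V)/H(U)$ in $\Gamma/U$.

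Let $\lambda_1\le\dots\le\lambda_m$ be the successive minima of $\Gamma$, and put $\Delta_j=\lambda_1\cdots\lambda_j$ and $\Delta_0=1$. We use the following standard facts; see [4] for the first two and [7] for the third.

- **(F1)** $\Delta_m\asymp\det\Gamma$. Moreover, $\Gamma$ has a *reduced basis* $\gamma_1,\dots,\gamma_m$, meaning that $|\gamma_i|\ll\lambda_i$ and that the dual basis satisfies $|\gamma_i^*|\ll1/\lambda_i$.
- **(F2)** If $R\gg\lambda_m$, a ball of radius $R$ contains $\ll R^m/\det\Gamma$ lattice points.
- **(F3)** $H(U\cap U')\,H(U+U')\le H(U)\,H(U')$ for rational $U,U'$.

A nonzero element of $\bigwedge^j\Gamma$ has a nonzero integer pairing with some $\gamma^*_{i_1}\wedge\dots\wedge\gamma^*_{i_j}$, so its norm is $\gg\Delta_j$. In particular,
$$H(U)\gg\Delta_j\qquad\text{for every rational }U\text{ of dimension }j. \tag{2.1}$$
We call a rational subspace $W$ of dimension $j$ *$\kappa$-short* if $H(W)\le\kappa\Delta_j$. Vectors realizing the first $j$ minima span a $1$-short subspace.

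**Lemma 2.1.** *The number of $\kappa$-short subspaces is $\ll1$. If $W$ is $\kappa$-short of dimension $j$, then*

*(a) $\lambda_i(W\cap\Gamma)\ll\lambda_i$ for $i\le j$;*

*(b) $\lambda_1(\Gamma/W)\gg\lambda_{j+1}$, provided $j<m$.*

*Proof.* The subspace $W$ is determined by an element of $\bigwedge^j\Gamma$ of norm $H(W)\le\kappa\Delta_j$. Distinct elements of this lattice have distance $\gg\Delta_j$, which gives the first claim.

For (a), each $\lambda_i(W\cap\Gamma)$ is at least $\lambda_i$, while their product is $\ll\Delta_j$ by (F1). For (b), a shortest nonzero vector of $\Gamma/W$ determines a rational subspace of dimension $j+1$ and height $\lambda_1(\Gamma/W)H(W)$. Now apply (2.1). $\square$

### 2.2 Two counting lemmas

In this subsection $1\le p\le m-1$ and $q=m-p$. The first lemma says that the complements of a short subspace are never unexpectedly numerous, however skew the lattice is.

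**Lemma 2.2.** *Let $W$ be rational of dimension $q$, with $\lambda_q(W\cap\Gamma)\le\kappa\,\lambda_1(\Gamma/W)$. The number of rational subspaces $V$ of dimension $p$ with $V\cap W=\{0\}$ and $H(V)\le T$ is*
$$\ll T^m/(\det\Gamma)^p.$$

*Proof.* Put $\Gamma'=W\cap\Gamma$ and $\Gamma''=\Gamma/W$. Each $V$ is the graph of a linear map $\varphi:W^\perp\to W$, and $V\cap\Gamma$ projects onto a sublattice $S\subseteq\Gamma''$ of finite index. We have
$$H(V)=\Phi(\varphi)\det S,\qquad \Phi(\varphi):=\det(I+\varphi\varphi^T)^{1/2}\ge1 .$$

We need two properties of $\Phi$. First, $\Phi(\varphi+\psi)\le(1+\|\psi\|)^p\Phi(\varphi)$, because the natural map between the two graphs has norm at most $1+\|\psi\|$.

Second, $I_p(s):=\int_{\mathbb R^{q\times p}}\Phi^{-s}$ is finite for $s>m-1$. Indeed, integrate over the last column $v$ and use $\det(G+vv^T)=(1+v^TG^{-1}v)\det G$. This gives
$$I_p(s)=I_{p-1}(s-1)\int_{\mathbb R^q}(1+|v|^2)^{-s/2}\,dv,\qquad I_0=1,$$
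and all resulting integrals converge if $s-p+1>q$. Consequently $\operatorname{vol}\{\Phi\le R\}\ll R^{m-1/2}$.

Now fix $S$. Two maps $\varphi$ belonging to $S$ differ by an element of the lattice $\operatorname{Hom}(S,\Gamma')$, whose covolume is $(\det\Gamma')^p/(\det S)^q$. Take reduced bases $(u_i)$ of $\Gamma'$ and $(s_j)$ of $S$. The maps $u_i\otimes s_j^*$ form a basis of $\operatorname{Hom}(S,\Gamma')$ and have norm $\ll\lambda_q(\Gamma')/\lambda_1(S)\ll1$. Attach the corresponding fundamental parallelepiped to each $\varphi$. The two properties of $\Phi$ then show that the number of $V$ belonging to $S$ is
$$\ll\Big(\frac T{\det S}\Big)^{m-1/2}\frac{(\det S)^q}{(\det\Gamma')^p}.$$

Let $a_D$ be the number of sublattices of index $D$ in $\mathbb Z^p$. The Hermite normal form gives $a_D=\sum_{d_1\cdots d_p=D}d_2d_3^2\cdots d_p^{p-1}$. Summing over $d_p$ first, we obtain $\sum_{D\le x}a_D\ll x^p$. With $x=T/\det\Gamma''$, the total number of $V$ is therefore
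$$\ll\frac{(\det\Gamma'')^q}{(\det\Gamma')^p}\,x^{m-1/2}\sum_{D\le x}a_DD^{1/2-p}\ll\frac{(\det\Gamma'')^q}{(\det\Gamma')^p}\,x^m=\frac{T^m}{(\det\Gamma)^p}.\qquad\square$$

Every subspace of $\mathbb R^m$ is complementary to a coordinate subspace. For $\Gamma=\mathbb Z^m$ we thus recover the upper bound in [12]:
$$\#\{V\subseteq\mathbb R^m\text{ rational}: H(V)\le T\}\ll T^m. \tag{2.2}$$

We call a rational subspace $V$ of dimension $p$ *$\kappa$-critical* if there are $\kappa$-short subspaces $W,W'$ of dimension $q$ with
$$V\cap W=\{0\},\qquad V\cap W'\ne\{0\}.$$
For critical subspaces we gain one power of $T$.

**Lemma 2.3.** *Let $\det\Gamma=1$.*

*(a) The number of $\kappa$-critical $V$ with $H(V)\le T$ is $\ll T^{m-1}\log(2+T)/\Delta_q$.*

*(b) If a $\kappa$-critical subspace exists, there are rational subspaces $U_-$ and $U_+$ of dimensions $q-1$ and $q+1$ with $H(U_-)H(U_+)\ll\Delta_q^2$.*

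*Proof.* Let $V,W,W'$ be as in the definition. We first show that, after enlarging $\kappa$, we may assume $\dim(W+W')=q+1$.

By Lemma 2.1(a) there are independent vectors $u_1,\dots,u_q\in W\cap\Gamma$ and independent vectors $u'_1,\dots,u'_q\in W'\cap\Gamma$ with $|u_i|,|u_i'|\ll\lambda_i$. For $0\le j\le q$ put
$$W_j=\operatorname{span}\{u_1',\dots,u_j',u_1,\dots,u_{s(j)}\},$$
where $s(j)\ge0$ is the least index for which this span has dimension $q$. Adjoin $u_1,u_2,\dots$ in order. If $u_i$ is the $r$-th vector that increases the dimension, then $i\le j+r$, so $|u_i|\ll\lambda_{j+r}$. Hadamard's inequality gives $H(W_j)\ll\Delta_q$.

Moreover $s(j+1)\le s(j)$, so $W_{j+1}\subseteq W_j+\mathbb Ru'_{j+1}$. Since $W_0=W$ and $W_q=W'$, some $j$ satisfies $V\cap W_j=\{0\}$ and $V\cap W_{j+1}\neq\{0\}$. We replace $W,W'$ by this pair.

Put $U_-=W\cap W'$ and $U_+=W+W'$. Then (F3) proves (b). Together with (2.1) it also gives
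$$H(U_+)\ll\Delta_q^2/\Delta_{q-1}=\Delta_q\lambda_q\le\Delta_{q+1}, \tag{2.3}$$
so $U_+$ is short as well.

For (a), Lemma 2.1 allows us to fix $W$ and $W'$. Since $V+U_+$ is the whole space, $V\cap U_+$ is a line. It is spanned by a primitive lattice vector $w\in W'\setminus W$, and $|w|\gg\lambda_q$ by Lemma 2.1(b).

The lattice of $V/\mathbb Rw$ projects onto a sublattice of full rank in $\Gamma/U_+$. Hence $H(V)/|w|\ge1/H(U_+)$. Using (2.3) and $\Delta_q\le\Delta_m^{q/m}\ll1$, we obtain
$$\lambda_q\ll|w|\ll T\lambda_q. \tag{2.4}$$

Fix $w$, and suppose first that $p\ge2$. The lattice $\Gamma/\mathbb Rw$ has rank $m-1$ and determinant $1/|w|$. In it, $V/\mathbb Rw$ has dimension $p-1$ and height at most $T/|w|$, and it is complementary to $U_+/\mathbb Rw$. By Lemma 2.1, the successive minima of $U_+/\mathbb Rw$ are $\ll\lambda_{q+1}$, whereas $\lambda_1(\Gamma/U_+)\gg\lambda_{q+2}$. So Lemma 2.2 applies, and the number of $V$ belonging to $w$ is
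$$\ll (T/|w|)^{m-1}|w|^{p-1}=T^{m-1}|w|^{-q}.$$
If $p=1$, this bound holds because $V=\mathbb Rw$ and $|w|\le T$.

The range (2.4) is covered by $\ll\log(2+T)$ dyadic intervals. By (F2) applied to $W'\cap\Gamma$, the sum of $|w|^{-q}$ over each of them is $\ll1/H(W')\ll1/\Delta_q$. This proves (a). $\square$

### 2.3 Complementary pairs and rescaling

Here and in Section 3.1, $\mathcal K\subseteq\mathbb R^m$ may be any closed convex cone. Consider the set of normalized complementary pairs
$$\mathcal C=\{(X,Y)\in\mathcal K\times\mathcal K^*:\ |X|=|Y|=1,\ \langle X,Y\rangle=0\}.$$
Any two complementary pairs, normalized or not, satisfy
$$-\langle X-X',Y-Y'\rangle=\langle X,Y'\rangle+\langle X',Y\rangle, \tag{2.5}$$
and both terms on the right are nonnegative. For $t=1,2,4,\dots$ we fix a maximal subset $\mathcal C_t\subseteq\mathcal C$ whose points have mutual distance at least $1/t$.

**Lemma 2.4.** $\#\mathcal C_t\ll t^{m-2}$.

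*Proof.* The pairs $(\alpha X,\beta Y)$ with $(X,Y)\in\mathcal C_t$ and $\alpha,\beta\in\{1,1+\frac1t,\dots,2\}$ are complementary and $1/t$-separated. By (2.5), the map $(X,Y)\mapsto X-Y$ does not decrease distances between complementary pairs. We obtain $(t+1)^2\,\#\mathcal C_t$ points in a ball of radius $4$ in $\mathbb R^m$ that are $1/t$-separated. Their number is $\ll t^m$. $\square$

For $\xi=(X,Y)\in\mathcal C$ and $t\ge1$, define a linear map $g_{\xi,t}$ of determinant one by
$$g_{\xi,t}X=X/t,\qquad g_{\xi,t}Y=tY,\qquad g_{\xi,t}z=z\quad\text{for }z\perp X,Y.$$

**Lemma 2.5.** *(a) Let $U$ be a subspace, and put $a=\operatorname{dist}(X,U)$ and $b=\operatorname{dist}(Y,U^\perp)$. The factor $\theta(U)$ by which $g_{\xi,t}$ multiplies volumes in $U$ satisfies*
$$\max\{1/t,\,a,\,b\}\le\theta(U)\le 1/t+t(a+b).$$

*(b) If $\xi,\xi'\in\mathcal C$ and $|\xi-\xi'|\le1/t$, then $|g_{\xi,t}z|\asymp|g_{\xi',t}z|$ for all $z$.*

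*Proof.* (a) Expand a unit multivector $\omega$ representing $U$ in an orthonormal basis containing $X$ and $Y$. Write $\omega=\omega_0+\omega_X+\omega_Y+\omega_{XY}$ according to which of $X,Y$ occur as factors. These orthogonal components are multiplied by $1$, $1/t$, $t$ and $1$, respectively. The claim follows from
$$|\omega_0|^2+|\omega_Y|^2=a^2,\qquad |\omega_Y|^2+|\omega_{XY}|^2=b^2 .$$

(b) Let $\xi'=(X',Y')$. By (2.5), $0\le\langle X,Y'\rangle\le t^{-2}$. For every $z$,
$$|g_{\xi',t}z|\le|z|/t+\operatorname{dist}(z,\mathbb RX')+t|\langle Y',z\rangle|.$$
The right side is at most $3$ for $z=tX$, for $z=Y/t$, and for unit vectors $z\perp X,Y$. Hence $\|g_{\xi',t}\,g_{\xi,t}^{-1}\|\ll1$. The reverse inequality follows by symmetry. $\square$

## 3 Genericity of Slater's condition for integer data

We first prove a homogeneous version of the result and then pass to $(P_0)$ and $(D_0)$.

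### 3.1 Problems in homogeneous form

**Definition 3.1.** A subspace $V$ is *$\delta$-tangent* to $\mathcal K$ if some $(X,Y)\in\mathcal C$ satisfies $\operatorname{dist}(X,V)\le\delta$ and $\operatorname{dist}(Y,V^\perp)\le\delta$.

For a proper cone, a subspace is $0$-tangent exactly when it meets $\mathcal K\setminus\{0\}$ but not $\operatorname{int}\mathcal K$. From now on $H$ denotes the height with respect to $\mathbb Z^m$ and the standard norm.

**Theorem 3.2.** *Let $\mathcal K\subseteq\mathbb R^m$ be a closed convex cone, $1\le p\le m-1$, $\delta\ge0$ and $h\ge1$. The number of rational subspaces of dimension $p$ and height at most $h$ that are $\delta$-tangent to $\mathcal K$ is*
$$\ll\ \delta h^m+h^{m-1}\log(2h).$$

*Proof.* By (2.2) we may assume $\delta\le1$. Increasing $\delta$ if necessary, we may also assume $\delta\ge1/h$. Let $q=m-p$, and let $\tau$ be the largest power of $2$ with $\tau^2\le1/\delta$.

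For $\eta\in\mathcal C_t$, let $\Gamma(\eta,t)$ be the lattice $\mathbb Z^m$ with the Euclidean norm $z\mapsto|g_{\eta,t}z|$. It has determinant one. We write $H_{\eta,t}$ and $\Delta_q(\eta,t)$ for the quantities of Section 2.1, and we fix a $1$-short subspace $W(\eta,t)$ of dimension $q$.

Let $V$ be one of the subspaces to be counted, and let $\xi\in\mathcal C$ be a pair as in Definition 3.1. For $t=1,2,4,\dots,\tau$, choose $\xi_t\in\mathcal C_t$ with $|\xi-\xi_t|\le1/t$. Lemma 2.5 gives
$$H_{\xi_t,t}(V)\ll h\,(1/t+2\delta t)\ll h/t. \tag{3.1}$$

*Case 1: $V\cap W(\xi_\tau,\tau)=\{0\}$.* By Lemma 2.1, the subspace $W(\xi_\tau,\tau)$ satisfies the hypothesis of Lemma 2.2. By (3.1) and Lemma 2.4, the number of such $V$ is
$$\ll\tau^{m-2}(h/\tau)^m\ll\delta h^m.$$

*Case 2: $V\cap W(\xi_\tau,\tau)\ne\{0\}$.* Let $t$ be the first scale with $V\cap W(\xi_t,t)\ne\{0\}$. We claim that $V$ is $\kappa$-critical in $\Gamma(\xi_t,t)$, with $\kappa$ depending only on $m$. We have to exhibit a short complement of $V$.

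If $t=1$, the norm is the standard one, and a suitable coordinate subspace is such a complement. If $t>1$, then $W(\xi_{t/2},t/2)$ is a complement. The norms belonging to
$$(\xi_{t/2},t/2),\qquad(\xi,t/2),\qquad(\xi,t),\qquad(\xi_t,t)$$
are comparable by Lemma 2.5(b), so this complement is short in $\Gamma(\xi_t,t)$ as well. This proves the claim.

Let $\mathcal C_t'$ be the set of $\eta\in\mathcal C_t$ for which $\Gamma(\eta,t)$ has a $\kappa$-critical subspace. By (3.1) and Lemma 2.3(a), the number of $V$ in Case 2 is
$$\ll h^{m-1}\log(2h)\sum_{t=1,2,4,\dots}t^{1-m}\sum_{\eta\in\mathcal C_t'}\frac1{\Delta_q(\eta,t)} .$$
It therefore suffices to prove, with $\varepsilon=1/(8m)$, that
$$\sum_{\eta\in\mathcal C_t'}\frac1{\Delta_q(\eta,t)}\ll t^{m-1-\varepsilon}. \tag{3.2}$$

For every rational $U$ we have $H_{\eta,t}(U)=\theta(U)H(U)$, where $\theta(U)\ge1/t$ and $H(U)\ge1$. In particular
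$$\Delta_q(\eta,t)\ge H_{\eta,t}(W(\eta,t))\ge1/t.$$
Thus (3.2) is clear for bounded $t$, and we may assume that $t$ is large. The points with $\Delta_q(\eta,t)\ge t^{\varepsilon-1}$ contribute $\ll t^{m-1-\varepsilon}$ by Lemma 2.4.

Let $\eta=(X,Y)\in\mathcal C_t'$ be one of the remaining points, and take $U_\pm$ from Lemma 2.3(b). Their heights in $\Gamma(\eta,t)$ are at least $1/t$ and have product $\ll t^{2\varepsilon-2}$. So each of these heights is $\ll t^{2\varepsilon-1}$. By Lemma 2.5(a),
$$H(U_\pm)\ll t^{2\varepsilon},\qquad\operatorname{dist}(X,U_-)\ll t^{2\varepsilon-1},\qquad\operatorname{dist}(Y,U_+^\perp)\ll t^{2\varepsilon-1}.$$
By (2.2) there are $\ll t^{4m\varepsilon}$ possible pairs $(U_-,U_+)$.

Fix such a pair. Since $t$ is large, $U_-$ and $U_+^\perp$ are nonzero, and $\eta$ lies within $O(t^{2\varepsilon-1})$ of the product of their unit spheres. This product has dimension $(q-2)+(p-2)=m-4$, so it is covered by $\ll t^{m-4}$ balls of radius $1/t$. A ball of radius $O(t^{2\varepsilon-1})$ in $\mathbb R^{2m}$ contains $\ll t^{4m\varepsilon}$ points of $\mathcal C_t$.

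The number of remaining points is therefore $\ll t^{m-4+8m\varepsilon}=t^{m-3}$. Each contributes at most $t$ to the sum, which proves (3.2). $\square$

We now count matrices instead of subspaces. The set of *ill-posed* matrices is the closed set
$$\Sigma_{\mathcal K}=\{M\in\mathbb R^{m\times p}:\ Mz\in\mathcal K\text{ and }M^TY=0\text{ for some }z\ne0\text{ and some }Y\in\mathcal K^*\setminus\{0\}\}.$$
Distances between matrices are taken in the spectral norm.

**Theorem 3.3.** *Let $\mathcal K\subseteq\mathbb R^m$ be a closed convex cone, $p\ge1$, $N\ge2$ and $\delta\ge0$. If $M$ is uniformly distributed on $\{-N,\dots,N\}^{m\times p}$, then*
$$\operatorname{Prob}\big[\operatorname{dist}(M,\Sigma_{\mathcal K})\le\delta N\big]\ll\delta+\frac{\log N}{N^p}.$$

*Proof.* Appending $r$ independent random rows to $M$ and replacing $\mathcal K$ by $\mathcal K\times\mathbb R^r$ does not increase the distance. So we may assume $m\ge2p+1$. A column lies in the span of the preceding ones with probability at most $(2N+1)^{p-1-m}$. Hence we may disregard matrices of rank less than $p$.

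Let $M$ have rank $p$, range $V$ and smallest singular value $\sigma$. Let $h$ be the power of $2$ with $h/2<H(V)\le h$. The product of the singular values of $M$ is a positive integer multiple of $H(V)$, and $\|M\|\ll N$. Therefore
$$h\ll N^p,\qquad \sigma\gg h/N^{p-1}.$$
In particular $2\delta N/\sigma\le\delta_h:=C\delta N^p/h$ for a suitable constant $C$.

Suppose $\|M-M'\|\le\delta N$ with $M'\in\Sigma_{\mathcal K}$, and take unit vectors $z,Y$ for $M'$ as in the definition of $\Sigma_{\mathcal K}$. If $\delta_h\le1$, then $X=M'z\in\mathcal K$ satisfies
$$|X|\ge\sigma/2,\qquad\langle X,Y\rangle=0,\qquad\operatorname{dist}(X,V)\le\delta N.$$
Also $\operatorname{dist}(Y,V^\perp)\le|M^TY|/\sigma\le\delta N/\sigma$. Thus $V$ is $\delta_h$-tangent. By Theorem 3.2, or by (2.2) if $\delta_h>1$, the number of possible $V$ is
$$\ll\delta_hh^m+h^{m-1}\log(2h)\ll(\delta N^p+\log N)\,h^{m-1}.$$

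The columns of $M$ show that $\lambda_p(V\cap\mathbb Z^m)\ll N$. By (F2), each $V$ is the range of $\ll(N^p/h)^p$ of our matrices. Since $m-1-p\ge1$, summation over the powers of two $h\ll N^p$ bounds the number of matrices by a constant times
$$(\delta N^p+\log N)\,N^{p^2}\sum_h h^{m-1-p}\ll(\delta N^p+\log N)\,N^{p(m-1)}.$$
Dividing by $(2N+1)^{mp}$ completes the proof. $\square$

For $\mathcal K=\{0\}$ and $m=p$, the set $\Sigma_{\mathcal K}$ consists of the singular matrices. So Theorem 3.3 contains the upper bound in Katznelson's theorem [9].

### 3.2 Problems in standard form

The following definition includes the weakly infeasible instances along with the feasible ones that have no Slater point.

**Definition 3.4.** Problem $(P_0)$ is *borderline* if it has no Slater point and $\operatorname{dist}(B+\mathcal L,\mathcal K)=0$. Problem $(D_0)$ is *borderline* if it has no Slater point and $c\in\operatorname{cl}(A^T\mathcal K^*)$.

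**Theorem 3.5.** *Let $\mathcal K\subseteq\mathbb R^m$ be a proper cone, $n\ge1$ and $N\ge2$. Let the entries of $(A,B,c)$ be independent and uniform on $\{-N,\dots,N\}$. Then*
$$\operatorname{Prob}[(P_0)\text{ is borderline}]\ll\frac{\log N}{N^{n+1}},\qquad\operatorname{Prob}[(D_0)\text{ is borderline}]\ll\frac{\log N}{N^{n}}.$$
*With $\delta$ added on the right, the same bounds hold for the probability that the data lie within Euclidean distance $\delta N$ of real data for which the respective problem is borderline. The constants depend only on $m$ and $n$.*

*Proof.* Let $(P_0)$ be borderline and put $M=(B,A)\in\mathbb R^{m\times(n+1)}$. Separating $B+\mathcal L$ from $\operatorname{int}\mathcal K$ gives $Y\in\mathcal K^*\setminus\{0\}$ with $A^TY=0$ and $\langle B,Y\rangle\le0$. Choose $x^k$ with $\operatorname{dist}(B-Ax^k,\mathcal K)\to0$. Then $\langle B,Y\rangle=\langle B-Ax^k,Y\rangle\ge-o(1)$, so $M^TY=0$. Any limit point $z$ of the normalized vectors $(1,-x^k)$ satisfies $Mz\in\mathcal K$. Hence $M\in\Sigma_{\mathcal K}$, and Theorem 3.3 applies with $p=n+1$.

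Let $(D_0)$ be borderline, and let $M\in\mathbb R^{(m+1)\times n}$ be the matrix $A$ with the row $-c^T$ appended. Separating $c$ from the convex set $A^T(\operatorname{int}\mathcal K^*)$ gives $z\ne0$ with $Az\in\mathcal K$ and $c^Tz\le0$. This means $Mz\in\mathcal K\times\mathbb R_+$. Choose $Y^k\in\mathcal K^*$ with $A^TY^k\to c$. Any limit point of the normalized vectors $(Y^k,1)$ lies in $\mathcal K^*\times\mathbb R_+$ and in the kernel of $M^T$. Hence $M\in\Sigma_{\mathcal K\times\mathbb R_+}$, and Theorem 3.3 applies with $p=n$. $\square$

By the conic duality theorem, the probability that $(P_0)$ is feasible and has a positive duality gap is also $\ll\log N/N^{n+1}$.

### 3.3 Linear programming is a worst case

Katznelson [9] proved that for $p\ge2$ the number of singular integer $p\times p$ matrices of Euclidean norm at most $T$ is asymptotic to a positive constant times $T^{p^2-p}\log T$. A uniform matrix in $\{-N,\dots,N\}^{p\times p}$ is therefore singular with probability $\gg\log N/N^p$.

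**Theorem 3.6.** *Let $\mathcal K=\mathbb R^m_+$, with data distributed as in Theorem 3.5.*

*(a) For $1\le n\le m-1$, problem $(P_0)$ is feasible without a Slater point with probability $\gg\log N/N^{n+1}$.*

*(b) For $2\le n\le m$, problem $(D_0)$ is feasible without a Slater point with probability $\gg\log N/N^{n}$.*

*Proof.* (a) Let $M_0$ consist of the first $n+1$ rows of $M=(B,A)$. By symmetry between the columns, $M_0$ has a kernel vector $z$ with $z_1=1$ with probability $\gg\log N/N^{n+1}$. In that case there is also $y\ne0$ with $M_0^Ty=0$.

This event is invariant under changing the signs of rows of $M$. Each orbit has at most $2^m$ elements, and it contains a matrix for which $y\ge0$ and $Mz\ge0$. That instance is feasible. It has no Slater point, since $(y,0)$ is orthogonal to $B+\mathcal L$.

(b) Let $a_1,\dots,a_m$ be the rows of $A$, and put $S=\operatorname{span}\{a_1,\dots,a_{n-1}\}$. By symmetry between $a_1,\dots,a_{n-1}$ and $c$, we have $c\in S$ with probability $\gg\log N/N^n$. Conditionally on these vectors, $a_n\notin S$ with probability at least $1/2$.

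When both events occur, choose $z\perp S$ with $a_n^Tz\ne0$. After changing signs of rows, $c$ is a nonnegative combination of $a_1,\dots,a_{n-1}$, and $Az\ge0$. Then $(D_0)$ is feasible. Every feasible $Y$ satisfies $\langle Az,Y\rangle=c^Tz=0$ with $Az\neq0$, so there is no Slater point. The sign changes again cost a factor of at most $2^m$. $\square$

Theorems 3.5 and 3.6 prove (1.1).

**Remark 3.7.** The exponent $n+1$ is also sharp for the cone of positive semidefinite $k\times k$ matrices if $n\ge k-1\ge1$. With probability $(2N+1)^{-(n+1)}$, all of $B,A_1,\dots,A_n$ have a zero $(1,1)$-entry, and then there is no Slater point. Suppose in addition that, up to a common positive factor, $B$ is close to $\operatorname{diag}(0,I)$ and $A_i$ is close to $e_1e_{i+1}^T+e_{i+1}e_1^T$ for $i<k$. Then small values of $x_1,\dots,x_{k-1}$ annihilate the first row of $X$ and keep the remaining block positive definite. So for large $N$ a fixed positive proportion of these instances is feasible.

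## 4 Other generic properties

We now show that Theorem 3.5 has no counterpart for the other properties considered in [1, 6, 11]. For $X\in\mathcal K$ put
$$J^\Delta(X)=\{Q\in\mathcal K^*:\langle Q,X\rangle=0\}.$$
As in [6], a feasible $X$ is *nondegenerate* if $\operatorname{span}J^\Delta(X)\cap\mathcal L^\perp=\{0\}$. Optimal solutions $X,Y$ are *strictly complementary* if $Y\in\operatorname{rint}J^\Delta(X)$.

For $1\le n\le m-1$, let $\Omega(\mathcal K)$ be the set of data for which $c\ne0$, the vectors $B,A_1,\dots,A_n$ are linearly independent, and both problems have Slater points. Such instances have optimal solutions and no duality gap. The set $\Omega(\mathcal K)$ is nonempty, open and invariant under positive scaling. It therefore contains a fixed positive proportion of the data with entries in $\{-N,\dots,N\}$, once $N$ is large.

### 4.1 Nondegeneracy and uniqueness

**Theorem 4.1.** *There is a proper cone $\mathcal Z\subseteq\mathbb R^m$ with the following properties.*

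*(a) Let $\mathcal K=\mathcal Z^*$ and $1\le n\le m-2$. For all integer data in $\Omega(\mathcal K)$, every optimal solution of $(P_0)$ is degenerate, and $(D_0)$ has more than one optimal solution.*

*(b) Let $\mathcal K=\mathcal Z$ and $2\le n\le m-1$. For all integer data in $\Omega(\mathcal K)$, problem $(P_0)$ has more than one optimal solution.*

*Proof.* Choose weights $w_a>0$ for $a\in\mathbb Z^m\setminus\{0\}$ with $\sum_aw_a|a|\le1/2$. The set
$$Z=\Big\{\sum_as_aw_a\,a:\ s_a\in[-1,1]\Big\}$$
is compact and convex and has interior points. For a unit vector $E$, the cone $\mathcal Z=\mathbb R_+(E+Z)$ is therefore proper. Changing a single coefficient $s_a$ shows:
$$\text{for }Q\in\mathcal Z\setminus\{0\}\text{ and }a\in\mathbb Z^m\setminus\{0\}\text{ there is }\rho\ne0\text{ with }Q+\rho a\in\mathcal Z. \tag{4.1}$$

(a) Since $n+1<m$, some integer vector $a\ne0$ is orthogonal to $B,A_1,\dots,A_n$. Let $X,Y$ be optimal. We have $Y\ne0$ because $c\ne0$. By (4.1), some $Y+\rho a$ with $\rho\ne0$ lies in $\mathcal K^*=\mathcal Z$, and it is a second optimal solution. Both $Y$ and $Y+\rho a$ belong to $J^\Delta(X)$. Hence $a\in\operatorname{span}J^\Delta(X)\cap\mathcal L^\perp$, and $X$ is degenerate.

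(b) Choose an integer vector $z\ne0$ with $c^Tz=0$, and put $a=Az\ne0$. An optimal $X$ is nonzero because $B\notin\mathcal L$. By (4.1), some $X+\rho a$ with $\rho\ne0$ is feasible, and it has the same objective value. $\square$

### 4.2 Strict complementarity

In the next theorem the cone depends on $N$. This suffices to exclude a bound that is uniform in the cone.

**Theorem 4.2.** *Let $2\le n\le m-1$. There is $\gamma>0$ such that for every sufficiently large $N$ some proper cone $\mathcal K_N\subseteq\mathbb R^m$ has the following property. For data distributed as in Theorem 3.5, with probability at least $\gamma$ both problems have Slater points and unique optimal solutions, and these solutions are not strictly complementary.*

*Proof.* Let $\mathcal K_0$ be the second order cone. Consider the finitely many instances in $\Omega(\mathcal K_0)$ with entries in $\{-N,\dots,N\}$, and fix a primal Slater point for each. We construct a cone that works for all of them.

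Each of these instances has optimal solutions $X\neq0$ and $Y\ne0$ over $\mathcal K_0$. The functional $Y$ is positive on $\mathcal K_0\setminus\mathbb R_+X$, and the ray $\mathbb R_+X$ determines the ray $\mathbb R_+Y$. Since $B\notin\mathcal L$, the solution $X$ is unique and $X\notin\mathcal L$.

It follows that $A^T(X^\perp)=\mathbb R^n$. Indeed, a vector $z$ orthogonal to this image satisfies $Az\in\mathbb RX$, so $z=0$. As $n\ge2$, the set $\{Q\in X^\perp:A^TQ\in\mathbb Rc\}$ is a proper subspace of $X^\perp$.

For each optimal ray $\mathbb R_+X$ that occurs, choose $Y'\in X^\perp$ outside the finitely many subspaces belonging to instances with that ray. We take $Y'$ so close to $Y$ that it is positive on all other optimal rays and at all chosen Slater points. Let $\mathcal K_N$ be the intersection of $\mathcal K_0$ with all the half-spaces $\{\langle Y',\cdot\rangle\ge0\}$. These sets have a common interior point. So $\mathcal K_N$ is proper, and $\mathcal K_N^*$ is the sum of $\mathcal K_0^*$ and the rays $\mathbb R_+Y'$.

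Over $\mathcal K_N$, each instance keeps its primal and dual Slater conditions. The pair $X,Y$ remains feasible and complementary, hence optimal, and $X$ remains unique. By the choice of the half-spaces,
$$J^\Delta(X)=\{\alpha Y+\beta Y':\alpha,\beta\ge0\}.$$
Every dual optimal solution lies in this cone and satisfies $\alpha c+\beta A^TY'=c$. Since $A^TY'\notin\mathbb Rc$, this forces $\beta=0$ and $\alpha=1$. Thus $Y$ is the unique dual optimal solution, and it lies on the relative boundary of the two-dimensional cone $J^\Delta(X)$. $\square$

## 5 Conclusion

For real data, Slater's condition, uniqueness, nondegeneracy and strict complementarity are all generic. Integer data separate Slater's condition from the other three. A feasible primal problem without a Slater point occurs with probability $O(\log N/N^{n+1})$ for every proper cone, and for $n<m$ no cone is worse than the orthant by more than a constant factor. For $2\le n\le m-2$, none of the other three properties admits a bound that tends to zero uniformly in the cone.

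Several questions remain. We have not tracked how the constants depend on the dimensions, so our estimates concern fixed $m,n$ and growing $N$. For semidefinite programs with $n\ge k-1$, Theorem 3.5 and Remark 3.7 determine the rate only up to the factor $\log N$. Finally, we have not shown that the cone in Theorem 4.2 can be chosen independently of $N$.
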